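# Optimal Curvature for Quadratic Majorization Minimization with Application to Kernel Multinomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic majorization minimization (MM) with fixed curvature needs only one large matrix factorization, but its speed depends on which curvature matrix is fixed. For multinomial regression with $q$ classes, the standard choice since 1992 has been Böhning's bound. We ask which choice is best. We describe all valid curvature matrices up to a factor of 8, and we describe exactly those of the Sylvester form used by Heng and Wang (2025): the $q\times q$ class matrix must have all effective resistances at most 4. Böhning's bound corresponds to the complete graph. Other class matrices can improve its condition number by a factor approaching $q/2$ with the same solver, and no curvature matrix of any form improves it by more. The optimal condition number is bounded below by the resistance diameter of a class confusion graph, divided by 4, and is at least $q/2$ on every unpenalized problem. Finally, we give an inertial algorithm that adjusts the class matrix at restarts while keeping every surrogate a global majorant. On an explicit family of problems, it needs $O(\sqrt q\log q)$ iterations where Böhning's bound needs at least $q$ under any extrapolation coefficients in $[0,1]$.

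**Keywords:** Quadratic Majorization, Multinomial Regression, Böhning's Bound, Effective Resistance, Momentum Extrapolation

## 1. Introduction

This article studies quadratic majorants of the multinomial regression objective

$$
f(X)=\sum_{i=1}^n\Big[\log\sum_{j=1}^q e^{a_i^\top Xe_j}-a_i^\top Xe_{b_i}\Big]+\frac12P(X),\qquad P(X)=\lambda\operatorname{tr}(X^\top SXJ), \tag{1}
$$

on $\mathcal X=\{X\in\mathbb R^{m\times q}:X1_q=0\}$. Here $b_i$ is the label of sample $i$, $a_i^\top$ is the $i$-th row of $A\in\mathbb R^{n\times m}$, $S\succeq0$, and $\lambda\ge0$. A kernel matrix $K$ with sketching matrix $G$ gives $A=KG^\top$ and $S=GKG^\top$.

Write $\Pi=I_q-\frac1q1_q1_q^\top$ and $d_{jl}=e_j-e_l$. The choice $J=\Pi$ gives the full parameterization of Heng and Wang (2025). The choice $J=\sum_{j<q}d_{jq}d_{jq}^\top$ gives their standard parameterization, whose coefficients are the vectors $Xd_{jq}$. We allow either.

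A *curvature matrix* is a positive definite operator $H$ on $\mathcal X$ whose quadratic form $H[V]=\langle V,HV\rangle$ satisfies

$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac12H[Y-X]\quad\text{for all }X,Y\in\mathcal X. \tag{2}
$$

Equivalently, $\nabla^2f(X)\preceq H$ for all $X$. Given such a matrix, the Quadratic Majorization Minimization with Extrapolation (QMME) iteration of Heng and Wang is

$$
Y^k=X^k+\beta_k(X^k-X^{k-1}),\qquad X^{k+1}=Y^k-H^{-1}\nabla f(Y^k),\qquad X^{-1}=X^0. \tag{3}
$$

Let $X^*$ be the minimizer and $M=\nabla^2f(X^*)$. We measure $H$ by

$$
\kappa(H)=\max_{V\ne0}\frac{H[V]}{M[V]}.
$$

Without extrapolation, (3) has local linear rate $1-1/\kappa(H)$. With well-chosen extrapolation, its time scale is $\sqrt{\kappa(H)}$.

Heng and Wang make (3) cheap by using

$$
H_E[V]=\operatorname{tr}(V^\top A^\top AVE)+P(V), \tag{4}
$$

whose normal equation is a Sylvester equation. They take $E$ from Böhning (1992), which on $\mathcal X$ means $E=\frac12\Pi$. Their solver, however, accepts any $E$, and changing $E$ leaves the expensive $m\times m$ decompositions untouched. This raises three questions. Which matrices $E$ are valid? How much faster can the best one be? What would be gained by abandoning the form (4)?

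### 1.1 Contributions

Let $H_B=H_{\Pi/2}$ be Böhning's matrix and $\kappa_B=\kappa(H_B)$. Let $\kappa_{\rm Syl}$ be the infimum of $\kappa(H)$ over curvature matrices of the form (4), and $\kappa_{\rm opt}$ the infimum over all curvature matrices. Our contributions are:

- **A description of the majorants.** The range of the logit perturbations determines all curvature matrices up to a factor of 8 (Theorem 2). The matrix $H_E$ is a curvature matrix exactly when every effective resistance of $E$ is at most 4 (Theorem 4).
- **Sharp comparisons.** We prove $\kappa_{\rm opt}\le\kappa_{\rm Syl}\le\kappa_B\le\frac q2\kappa_{\rm opt}$. The ratio $\kappa_B/\kappa_{\rm Syl}$ can approach $q/2$, and $\kappa_{\rm Syl}/\kappa_{\rm opt}$ can exceed $(q-1)/2$ (Theorem 8).
- **A barrier on every dataset.** We bound $\kappa_{\rm opt}$ on both sides by resistances in the confusion graph (Theorem 6). For $\lambda=0$, this forces $\Omega(\sqrt q)$ iterations of (3) from some starting points, even if the curvature matrix changes at restarts (Theorem 10).
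- **An algorithm.** The resistance criterion lets us adapt $E$ by closed-form updates that preserve (2) and never refactorize an $m\times m$ matrix (Theorem 12).

### 1.2 Related Works

**Fixed Curvature Bounds.** The matrix $H_B$ is due to Böhning and Lindsay (1988) and Böhning (1992). Nutini et al. (2017) sharpened it for coordinate blocks that omit some classes. Recent MM algorithms use either this bound (Heng et al., 2025; Heng and Wang, 2025) or another class matrix that depends only on $q$ (Tran et al., 2026). We know of no earlier description of all valid choices, and of no fixed majorant that improves on $H_B$ by a factor growing with $q$. The upper bound in Theorem 2(i) is the familiar smoothness of log-sum-exp in the maximum norm. Our contribution there is the converse, for every design.

**Anchor-Dependent Bounds.** For two classes, the sharpest quadratic bound on a single loss term at a given anchor is that of Jaakkola and Jordan (2000); see de Leeuw and Lange (2009) and Anceschi et al. (2024). Multiclass bounds were given by Bouchard (2007), Jebara and Choromanska (2012), and Browne and McNicholas (2015). Their curvature changes at every iteration. Theorem 2(ii) limits what any such bound can gain over the best fixed one.

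**Graphs and Preconditioning.** For paired comparisons, Vojnovic et al. (2020) related MM rates to algebraic connectivity, and Hendrickx et al. (2019) related statistical error to resistance. Averaged class covariances appear as Kronecker factors in K-FAC (Martens and Grosse, 2015), without a majorization guarantee. Kunstner et al. (2023) and Gao et al. (2024) developed methods that compete with an optimal preconditioner.

Our algorithm combines known tools: space dilation (Shor, 1985), the trace and log-determinant potential of Byrd and Nocedal (1989), and the rank-one projections of Davis et al. (2007). It also uses the fact that decreasing momentum makes gradients small (Kim and Fessler, 2021; Lee et al., 2021; Kim et al., 2023). What is specific to our setting is that every matrix it uses is a certified global majorant.

### 1.3 Notation and Organization

We write $\|V\|_H=\sqrt{H[V]}$ and $f^*=f(X^*)$. The fitted probability vector of sample $i$ is $p_i(X)$. For a probability vector $p$ and $\eta\in\mathbb R^q$, let

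$$
C(p)=\operatorname{diag}(p)-pp^\top,\qquad \operatorname{Var}_p(\eta)=\eta^\top C(p)\eta,\qquad \operatorname{osc}(\eta)=\max_j\eta_j-\min_j\eta_j .
$$

In this notation,

$$
\nabla^2f(X)[V]=\sum_{i=1}^n\operatorname{Var}_{p_i(X)}(V^\top a_i)+P(V). \tag{5}
$$

A *class matrix* is a symmetric $q\times q$ matrix $E$ with $E1_q=0$ that is positive definite on $1_q^\perp$. Its inverse, determinant and eigenvalues are taken on $1_q^\perp$. We set

$$
R_{jl}(E)=d_{jl}^\top E^{-1}d_{jl},\qquad R(E)=\max_{j<l}R_{jl}(E).
$$

When $E$ is a graph Laplacian, these are its effective resistances and its resistance diameter. We use the same names for all class matrices.

Section 2 characterizes curvature matrices, and Section 3 derives the consequences for convergence rates. Section 4 presents the algorithm, and Section 5 concludes. Two longer computations are in the appendix.

## 2. Characterization of Curvature Matrices

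The following assumption is in force throughout.

**Assumption 1.** *The matrix $A$ has full column rank, $f$ attains its minimum, and there is $w\in\mathbb R^m$ such that all entries of $Aw$ are positive.*

It holds for Nyström sketches of the RBF kernel with distinct inputs, distinct landmarks and $\lambda>0$. The last condition also holds for any model with an intercept. By (5), the Hessian is positive definite on $\mathcal X$, so $X^*$ is unique and the sublevel sets of $f$ are compact.

**Lemma 1.** *For every $\eta$, $\max_p\operatorname{Var}_p(\eta)=\frac14\operatorname{osc}(\eta)^2$. For every class matrix $E$,*

$$
R(E)=\max_{0\ne\eta\perp1_q}\frac{\operatorname{osc}(\eta)^2}{\eta^\top E\eta},\qquad
\frac{(q-1)^2}{\operatorname{tr}E}\le\operatorname{tr}E^{-1}\le\frac{q-1}{2}R(E). \tag{6}
$$

**Proof.** The first claim is Popoviciu's inequality. The variance is at most the mean squared distance to the midpoint of the range, and equal masses at the two extremes give equality.

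By Cauchy–Schwarz, $R_{jl}(E)=\max_\eta(d_{jl}^\top\eta)^2/\eta^\top E\eta$, which gives the formula for $R(E)$. The first trace inequality compares the arithmetic and harmonic means of the eigenvalues. The second follows from $\sum_{j<l}d_{jl}d_{jl}^\top=q\Pi$. ∎

Define

$$
\Phi(V)=\sup_{X\in\mathcal X}\nabla^2f(X)[V],\qquad \Omega(V)=\frac14\sum_{i=1}^n\operatorname{osc}(V^\top a_i)^2+P(V).
$$

A matrix $H$ is a curvature matrix exactly when $H[V]\ge\Phi(V)$ for all $V$. Hence

$$
\kappa_{\rm opt}=\max_{V\ne0}\frac{\Phi(V)}{M[V]}, \tag{7}
$$

and the optimum is attained by $H=\kappa_{\rm opt}M$.

In $\Omega$, each sample takes its own worst probability vector. In $\Phi$, all samples share one coefficient matrix $X$, so one might expect $\Phi$ to be much smaller when $n\gg mq$. The next theorem shows that it never is.

**Theorem 2.** *(i) For every $V\in\mathcal X$, we have $\frac18\Omega(V)\le\Phi(V)\le\Omega(V)$.*

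*(ii) Suppose that the inequality in (2) holds at a single anchor $X$, for all $Y$. Let $\Lambda=\max_{i,j}\log(1/p_{ij}(X))$. Then $\Omega(V)\le2\Lambda(1+\log n)H[V]$ for all $V$.*

**Proof.** (i) The upper bound follows from (5) and Lemma 1. The function $\sqrt\Phi$ is a finite supremum of norms, so $\Phi$ is continuous. It therefore suffices to prove the lower bound for the dense set of $V$ such that $V^\top a_i$ has distinct entries whenever $a_i\ne0$.

Draw a uniformly random permutation of the classes, and split its first $2h$ entries into $h=\lfloor q/2\rfloor$ ordered pairs. Call the first class of each pair a leader and the second its follower. Form $V'$ from $V$ by overwriting each follower's column with its leader's column. Draw an independent uniform sign $\xi$, and let $X_t=t\xi V'\Pi$.

Fix a sample with $a_i\neq0$. Put $\eta=V^\top a_i$, and let $j$ maximize $\xi\eta_j$. For each $l\ne j$, the event that $j$ is a leader with follower $l$ has probability $h/(q(q-1))$. On this event, the largest logits of the sample are exactly those of $j$ and $l$. Thus $p_i(X_t)\to\frac12(e_j+e_l)$ as $t\to\infty$, and the variance of $\eta$ tends to $\frac14(\eta_j-\eta_l)^2$. Averaging over $\xi$ gives

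$$
\mathbb E\lim_{t\to\infty}\operatorname{Var}_{p_i(X_t)}(\eta)\ge\frac{h}{8q(q-1)}\sum_{l=1}^q\Big[(\max\eta-\eta_l)^2+(\eta_l-\min\eta)^2\Big].
$$

Each bracket is at least $\frac12\operatorname{osc}(\eta)^2$, and $h\ge(q-1)/2$. The right side is therefore at least $\operatorname{osc}(\eta)^2/32$. Summing over the samples and using $\Phi(V)\ge\nabla^2f(X_t)[V]$ proves (i).

(ii) Let $o_1\ge\dots\ge o_n$ be the sorted values of $\operatorname{osc}(V^\top a_i)$. For $t>0$, $p=p_i(X)$ and $\eta=V^\top a_i$,

$$
\log\sum_jp_je^{t\eta_j}+\log\sum_jp_je^{-t\eta_j}\ge\max\{0,\;t\operatorname{osc}(\eta)-2\Lambda\}.
$$

The first lower bound is Jensen's inequality, and the second keeps one term of each sum. Adding (2) at $Y=X\pm tV$ now yields

$$
t^2\big(H[V]-P(V)\big)\ge\sum_{i}\max\{0,\;to_i-2\Lambda\}.
$$

If $o_r>0$, the choice $t=4\Lambda/o_r$ gives $o_r^2\le\frac{8\Lambda}{r}(H[V]-P(V))$. This also holds if $o_r=0$. Summing over $r$ and using $2\Lambda\ge2\log2>1$ completes the proof. ∎

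**Remark 3.** By (7), $\kappa_{\rm opt}$ equals $\max_V\Omega(V)/M[V]$ up to a factor of 8. By part (ii), every quadratic majorant tangent at $X^*$ has condition number at least $\kappa_{\rm opt}/(2\Lambda(1+\log n))$. Unless some fitted probabilities are extremely small, recomputing the curvature at each iteration gains only logarithmic factors locally over the best fixed choice.

For matrices of the form (4), the description is exact and does not involve the data. We call a class matrix *admissible* if $R(E)\le4$.

**Theorem 4.** *Every curvature matrix $H$ satisfies*

$$
H[V]\ge\frac14\|AVd_{jl}\|^2+P(V)\quad\text{for all }V\text{ and all }j\ne l. \tag{8}
$$

*For a class matrix $E$, the matrix $H_E$ is a curvature matrix if and only if $E$ is admissible.*

**Proof.** Take $X_t=t\,w(e_j+e_l)^\top\Pi$, with $w$ from Assumption 1. Then $p_i(X_t)\to\frac12(e_j+e_l)$ for all $i$, and (5) gives (8).

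Suppose $H_E$ is a curvature matrix. Substituting $V=w\eta^\top$ into (8) gives $\eta^\top E\eta\ge\frac14(d_{jl}^\top\eta)^2$ for all $\eta\perp1_q$ and all pairs. By (6), $R(E)\le4$. Conversely, $R(E)\le4$ implies $H_E[V]\ge\Omega(V)\ge\Phi(V)$. ∎

**Remark 5.** Böhning's class matrix $\frac12\Pi$ is the Laplacian of a complete graph with all resistances equal to 4. By (6) and the AM–GM inequality, it has the least determinant among admissible matrices. For $q=2$, it is also the least in the Loewner order.

For $q\ge3$, it is only one of infinitely many minimal elements. Indeed, an admissible $E$ is minimal exactly when the pairs with $R_{jl}(E)=4$ form a connected graph. If they do, their vectors $d_{jl}$ span $1_q^\perp$, so no nonzero positive semidefinite matrix can be added to $E^{-1}$. If they do not, we can add a small multiple of $uu^\top$, where $u$ is the centered indicator of a component. The resistances are linear coordinates for $E^{-1}$, so slightly lowering one resistance of $\frac12\Pi$ gives further minimal elements.

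Every class matrix can use the same feature decomposition. Choose $U_1$ with $U_1^\top A^\top AU_1=I_m$ and $U_1^\top SU_1=\operatorname{diag}(s_r)$. Choose $U_2$, with columns spanning $1_q^\perp$, such that $U_2^\top EU_2=I_{q-1}$ and $U_2^\top JU_2=\operatorname{diag}(\omega_j)$. The normal equation $A^\top A\Delta E+\lambda S\Delta J=\nabla f(Y)$ then has the solution

$$
\Delta=U_1\left(\frac{(U_1^\top\nabla f(Y)U_2)_{rj}}{1+\lambda s_r\omega_j}\right)_{r,j}U_2^\top. \tag{9}
$$

This costs $O(m^2q+mq^2)$. The matrix $U_1$ depends on neither $E$ nor $\lambda$, and replacing $E$ costs $O(q^3)$.

## 3. Application to Convergence Rates

### 3.1 The Confusion Graph

For $v\in\mathbb R^m$ with $\|Av\|=1$, define

$$
L_v=\sum_{i=1}^n(a_i^\top v)^2\,C(p_i(X^*))+\lambda(v^\top Sv)J .
$$

Then $M[v\eta^\top]=\eta^\top L_v\eta$ for $\eta\perp1_q$. The matrix $L_v$ is the Laplacian of a graph on the classes, which we call the *confusion graph*. When $\lambda=0$ and $Av$ is constant, the weight of the edge $jl$ is $\frac1n\sum_ip_{ij}p_{il}$.

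Let $\gamma_v\in(0,1]$ be the largest number such that $M[V]\ge\gamma_v\operatorname{tr}(V^\top A^\top AVL_v)$ for all $V$. In particular, $\gamma_v=1$ if $M$ is the Kronecker product of a class matrix and $A^\top A$.

**Theorem 6.** *The class matrix $E_v=\frac14R(L_v)L_v$ is admissible, and*

$$
\frac{q-1}{2\operatorname{tr}L_v}\le\frac{R(L_v)}4\le\kappa_{\rm opt}\le\kappa(H_{E_v})\le\frac{R(L_v)}{4\gamma_v}+1. \tag{10}
$$

*If $\lambda=0$, the final $+1$ can be omitted, and $\kappa_{\rm opt}\ge q/2$.*

**Proof.** Resistances scale inversely with the matrix, so $R(E_v)=4$. This gives admissibility and the third inequality. The first inequality follows from (6).

For the second, choose a pair with $R_{jl}(L_v)=R(L_v)$, and let $V=v(L_v^{-1}d_{jl})^\top$. Then $M[V]=R(L_v)$, while (8) gives $H[V]\ge\frac14R(L_v)^2$ for every curvature matrix.

The last inequality follows from the definition of $\gamma_v$ and from $P(V)\le M[V]$. Finally, $\operatorname{tr}C(p)=1-\|p\|^2\le(q-1)/q$, so $\operatorname{tr}L_v\le(q-1)/q$ when $\lambda=0$. ∎

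**Remark 7.** If $\lambda=0$ and $\gamma_v=1$, then $H_{E_v}$ is optimal among all curvature matrices, and

$$
\kappa_{\rm opt}=\frac{R(L_v)}4,\qquad\kappa_B=\frac1{2\lambda_2(L_v)},
$$

where $\lambda_2$ is the algebraic connectivity. The product $R(L_v)\operatorname{tr}L_v$ is the largest expected commute time of the random walk on the confusion graph (Chandra et al., 1996). In this case the best majorant is governed by a commute time, while Böhning's is governed by a spectral gap.

For $\lambda>0$, let $\mu=\lambda\min_{\|Av\|=1}v^\top Sv$. Since $\operatorname{tr}J\le2(q-1)$, (10) gives $\kappa_{\rm opt}\ge q/(2+4q\mu)$. The linear growth in $q$ thus persists whenever $\mu=O(1/q)$.

### 3.2 Comparison with Böhning's Bound

**Theorem 8.** *(i) On every dataset, $\kappa_{\rm opt}\le\kappa_{\rm Syl}\le\kappa_B\le\frac q2\kappa_{\rm opt}$.*

*(ii) For every even $q\ge4$, there are unpenalized datasets with $m=3$ on which $\kappa_B/\kappa_{\rm Syl}$ is arbitrarily close to $q/2$. On these datasets, $M\preceq cH_B$ requires $c>1/2$.*

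*(iii) For every $q\ge3$, there are unpenalized datasets with $m=q$ on which $\kappa_{\rm Syl}/\kappa_{\rm opt}>(q-1)/2$.*

**Proof.** At $X=0$, all fitted probabilities are uniform and $C(p_i)=\Pi/q$. Every curvature matrix therefore satisfies $H\succeq\nabla^2f(0)\succeq\frac2qH_B$, which proves (i). We prove (ii) and (iii) in Appendix A.1. ∎

The last statement in (ii) shows that the gain cannot be reproduced by shrinking $H_B$, even if majorization is required only near $X^*$.

The gain in (ii) comes from groups of classes that are rarely confused with each other. When such groups are known in advance, as with taxonomic labels, there is an explicit replacement for Böhning's class matrix.

**Proposition 9.** *Partition the classes into $r$ groups of equal size. Let $\Pi_0$ be the orthogonal projector onto the vectors in $1_q^\perp$ that are constant on each group, and let $\Pi_1=\Pi-\Pi_0$. Then $E=\Pi_1+\frac rq\Pi_0$ is admissible, and*

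$$
\kappa(H_E)\le\min\Big\{2\kappa_B,\;\frac{2r}q\kappa_B+\kappa_{\rm within}+1\Big\},\qquad\kappa_{\rm within}=\max_{V\ne0}\frac{\|AV\Pi_1\|_F^2}{M[V]}.
$$

**Proof.** We have $\|\Pi_1d_{jl}\|^2\le2$ and $\|\Pi_0d_{jl}\|^2\le2r/q$, so $R(E)\le4$. The first bound follows from $E\preceq\Pi$. For the second, write

$$
H_E[V]=\frac rq\|AV\Pi_0\|_F^2+\|AV\Pi_1\|_F^2+P(V),
$$

and use $\|AV\Pi_0\|_F^2\le2H_B[V]$ and $P(V)\le M[V]$. ∎

This replacement never loses more than a factor of 2. It gains about $q/(2r)$ when contrasts between groups are the dominant bottleneck.

### 3.3 Lower Bounds with Extrapolation

We next turn condition numbers into iteration counts, using the potential function of Heng and Wang. The coefficients $\beta_k\in[0,1]$ may be chosen by any rule, including adaptive restarts.

**Theorem 10.** *(i) For every curvature matrix $H$, there are starting points arbitrarily close to $X^*$ from which (3) needs at least $\frac13\sqrt{\kappa(H)}$ iterations to reduce $f-f^*$ by a factor of 4.*

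*(ii) Suppose that $H$ may be replaced by any other curvature matrix whenever $\beta_k=0$. Then the same conclusion holds with $\kappa_{\rm opt}$ in place of $\kappa(H)$.*

**Proof.** Apply (2) at the anchor $Y^k$, use convexity between $Y^k$ and $X^k$, and substitute $\nabla f(Y^k)=H(Y^k-X^{k+1})$. This gives

$$
f(X^{k+1})+\frac12H[X^{k+1}-X^k]\le f(X^k)+\frac{\beta_k^2}2H[X^k-X^{k-1}].
$$

By induction, the left side never exceeds $f(X^0)$. This remains true if $H$ changes when $\beta_k=0$.

Let $|V|=\|V\|_H$ in case (i) and $|V|=\sqrt{\Phi(V)}$ in case (ii). In both cases,

$$
|X^{k+1}-X^k|^2\le2\big(f(X^0)-f^*\big).
$$

Let $\kappa=\max_V|V|^2/M[V]$. This equals $\kappa(H)$ in case (i) and, by (7), $\kappa_{\rm opt}$ in case (ii). Choose a maximizer with $M[V]=1$, and set $X^0=X^*+\varepsilon V$.

As $\varepsilon\to0$, we have $f(X^0)-f^*=(\frac12+o(1))\varepsilon^2$, so each step has length at most $(1+o(1))\varepsilon$. Any point $X$ with at most a quarter of the initial gap satisfies $M[X-X^*]\le(\frac14+o(1))\varepsilon^2$. Hence $|X-X^*|\le(\frac12+o(1))\varepsilon\sqrt\kappa$. Since $|X^0-X^*|=\varepsilon\sqrt\kappa$, reaching such a point takes at least $(\frac12-o(1))\sqrt\kappa$ steps. ∎

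By Theorem 6, at least $\frac13\sqrt{q/2}$ iterations are needed from some starting points on every unpenalized dataset.

## 4. Algorithm and Convergence Analysis

The best class matrix depends on the unknown minimizer. Algorithm 1 adjusts it at restarts. Line 4 lowers the curvature along the class contrasts in which the last cycle moved, and line 5 restores admissibility.

> **Algorithm 1: QMME with an Adaptive Class Matrix**
>
> **Require:** $X_0\in\mathcal X$ and a restart period $N\ge2$. Set $\Gamma=\Pi$.
>
> **for** $s=0,1,\dots$, stopping if $\nabla f(X_s)=0$:
>
> 1. Set $E_s=\Gamma^{-1}$ and $H_s=H_{E_s}$.
> 2. Run $N$ steps of (3) from $X_s$, with $H=H_s$ and $\beta_k=\frac{N-1-k}{N+2-k}$ for $k=0,\dots,N-1$. Call the result $X_{s+1}$.
> 3. Set $\Delta=X_{s+1}-X_s$ and $\tau=4\|\nabla f(X_{s+1})\|^2_{H_s^{-1}}\big/\|\nabla f(X_s)\|^2_{H_s^{-1}}$.
> 4. Update $\Gamma\leftarrow\Gamma+\tau\,\Delta^\top A^\top A\Delta/H_s[\Delta]$.
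> 5. For each pair $j<l$ in turn, compute $r=d_{jl}^\top\Gamma d_{jl}$. If $r>4$, update $\Gamma\leftarrow\Gamma-\frac{r-3}{r^2}\Gamma d_{jl}d_{jl}^\top\Gamma$.

By the Sherman–Morrison formula, an update in line 5 adds $(\frac13-\frac1r)d_{jl}d_{jl}^\top$ to $\Gamma^{-1}$. In network terms, it adds an edge that lowers $R_{jl}$ to 3 and raises no other resistance. One sweep therefore makes $E_{s+1}$ admissible. By Theorem 4, every step minimizes a global majorant, and (9) applies with the same $U_1$ throughout.

The analysis of one cycle rests on the following lemma. It is a variant of the gradient norm bounds cited in Section 1.2, and we prove it in Appendix A.2.

**Lemma 11.** *For any curvature matrix $H$, the $N$ steps in line 2 satisfy*

$$
\|\nabla f(X^N)\|^2_{H^{-1}}\le\frac9{N^2}\big(f(X^0)-f(X^N)\big).
$$

In particular, $f(X_s)$ is non-increasing, and $\Delta\ne0$ in line 3.

For a class matrix with eigenvalues $\nu_1,\dots,\nu_{q-1}$, define

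$$
D(E)=\sum_{j}\max\Big\{0,\log\frac1{2\nu_j}\Big\}.
$$

This measures how far $E$ falls below Böhning's class matrix, for which $D=0$. The matrix in Proposition 9 has $D(E)\le(r-1)\log(q/r)$. By (6) and $\log x\le x/e$, every admissible matrix has $D(E)\le(q-1)/e$, regardless of $n$, $m$ and $\lambda$.

**Theorem 12.** *(i) For every $N\ge2$, the points $X_s$ converge to $X^*$.*

*(ii) Let $E$ be any admissible class matrix, and suppose that $H_E\preceq\kappa\nabla^2f(X)$ whenever $f(X)\le f(X_0)$. If $N\ge15\sqrt\kappa$, then for all $T$,*

$$
f(X_T)-f^*\le11\kappa\exp\Big(2D(E)-\frac{2T}3\Big)\big(f(X_0)-f^*\big).
$$

*The first $T$ cycles make at most $22D(E)+8T$ updates in line 5.*

*(iii) If $N>15\sqrt{\kappa_{\rm Syl}}$, then $f(X_T)-f^*=O(e^{-2T/3})$ from every starting point.*

**Proof.** We may assume that the algorithm does not stop.

(i) Line 4 decreases $\Gamma^{-1}$, and each update in line 5 increases it by at most $\Pi$. Hence $H_s\preceq2(1+sq^2)H_B$. Summing Lemma 11 over the cycles gives

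$$
\sum_s\frac{\|\nabla f(X_{s+1})\|_{H_B^{-1}}^2}{1+sq^2}<\infty .
$$

The gradient therefore tends to zero along a subsequence. The points lie in a compact sublevel set and $f(X_s)$ is monotone, so $f(X_s)\to f^*$ and $X_s\to X^*$.

(ii) Let $\bar E$ have the eigenvectors of $E$ and the eigenvalues $\min\{1,4\nu_j\}$. Then $\bar E^{-1}\preceq\Pi+\frac14E^{-1}$, so $R(\bar E)\le3$. Also, $H_{\bar E}\preceq4\kappa\nabla^2f$ on the sublevel set. Define

$$
\psi(\Gamma)=\operatorname{tr}(\bar E\Gamma)-\log\det(\bar E\Gamma)-(q-1)\ge0,
$$

and write $\psi_s=\psi(E_s^{-1})$ and $g_s=\|\nabla f(X_s)\|_{H_s^{-1}}$. Since $\bar E\preceq\Pi$, we have $\psi_0\le D(E)$. We show that $g_se^{\psi_s}$ decreases geometrically.

Fix a cycle, and put $\delta=\|\Delta\|_{H_s}$ and $\rho=H_{\bar E}[\Delta]/\delta^2$. Strong convexity on the convex sublevel set gives

$$
f(X_s)-f(X_{s+1})\le g_s\delta-\frac{\rho\delta^2}{8\kappa}\le\frac{2\kappa g_s^2}{\rho}.
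$$

Combining this with Lemma 11, we obtain

$$
\tau\rho\le72\kappa/N^2\le0.32. \tag{11}
$$

Consider line 4. Let $Z=\Delta^\top A^\top A\Delta/\delta^2$ and $z=\operatorname{tr}(E_sZ)\in(0,1]$. Since $P(\Delta)/\delta^2=1-z$, we have $\operatorname{tr}(\bar EZ)=\rho-(1-z)$. Moreover, $\det(I+\tau E_s^{1/2}ZE_s^{1/2})\ge1+\tau z$. Line 4 thus changes $\psi$ by at most

$$
\tau\rho-\tau(1-z)-\log(1+\tau z)\le\tau\rho-\log(1+\tau). \tag{12}
$$

Next, consider an update in line 5, and put $u=\Gamma d_{jl}$. The determinant of $\Gamma$ is multiplied by $3/r$. Since $R(\bar E)\le3$, we have $u^\top\bar Eu\ge\frac13(d_{jl}^\top u)^2=r^2/3$. As $r>4$, the update changes $\psi$ by at most

$$
-\Big(\frac r3-1\Big)+\log\frac r3\le-\frac13+\log\frac43<-\frac1{22}. \tag{13}
$$

Inequalities (11)–(13) and $\psi\ge0$ give the stated bound on the number of updates. They also give

$$
\psi_{s+1}\le\psi_s+0.32-\log(1+\tau).
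$$

Since $z\le1$, we have $Z\preceq E_s^{-1}$. Line 5 only decreases $\Gamma$, so $E_{s+1}\succeq E_s/(1+\tau)$ and $H_{s+1}\succeq H_s/(1+\tau)$. By the definition of $\tau$,

$$
g_{s+1}^2\le(1+\tau)\frac\tau4g_s^2\le\frac{(1+\tau)^2}4g_s^2 .
$$

Consequently,

$$
g_{s+1}e^{\psi_{s+1}}\le\frac{e^{0.32}}2\,g_se^{\psi_s}\le e^{-1/3}g_se^{\psi_s}. \tag{14}
$$

Every eigenvalue of $\bar EE_T^{-1}$ is at least $e^{-1-\psi_T}$, so $H_T\preceq e^{1+\psi_T}H_{\bar E}$. Strong convexity now yields

$$
f(X_T)-f^*\le2\kappa\|\nabla f(X_T)\|^2_{H_{\bar E}^{-1}}\le2e\kappa\big(g_Te^{\psi_T}\big)^2 .
$$

The claim follows from (14), $\psi_0\le D(E)$, $g_0^2\le2(f(X_0)-f^*)$, and $4e<11$.

(iii) Choose an admissible $E$ and a number $\kappa>\kappa(H_E)$ with $N\ge15\sqrt\kappa$. By (i) and continuity of the Hessian, the hypothesis of (ii) holds on the sublevel set of $X_s$ for some $s$. The potential $\psi_s$ is finite, and (14) applies from that cycle onward. ∎

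With $N=\lceil15\sqrt\kappa\rceil$, a relative objective error $\varepsilon$ thus takes $O\big(\sqrt\kappa\,(1+D(E)+\log(\kappa/\varepsilon))\big)$ steps. The algorithm needs the period $N$, but it does not need $E$.

**Corollary 13.** *For every even $q\ge4$, there is a dataset on which reducing $f-f^*$ by a factor of 4 has the following worst-case cost over starting points sufficiently close to $X^*$.*

*(i) QMME with Böhning's bound needs at least $q$ iterations, for all choices of $\beta_k\in[0,1]$.*

*(ii) Algorithm 1 with a suitable period needs $O(\sqrt q\log q)$ iterations.*

*(iii) Every method covered by Theorem 10(ii) needs $\Omega(\sqrt q)$ iterations.*

**Proof.** Appendix A.1 gives an unpenalized dataset with $\kappa_B\ge10q^2$, together with an admissible $E$ such that $\kappa(H_E)\le800q$ and $D(E)\le\log q$. Theorem 10(i) gives (i). Near $X^*$, Theorem 12(ii) applies with $\kappa=1600q$, which gives (ii). Theorems 6 and 10(ii) give (iii). ∎

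## 5. Conclusion

The Sylvester technique of Heng and Wang works with a whole family of class matrices, namely those with resistance diameter at most 4. Böhning's bound has the least determinant in this family, but on a given dataset its condition number can be worse than the best by a factor approaching $q/2$. No fixed curvature matrix gains more than this, and none removes the dependence on $q$ from an unpenalized problem. The gain is available with one feature factorization, either from a known grouping of the labels or by adapting the class matrix at restarts.

Our results have several limits. They are theoretical: we report no experiments, and the constants in Theorem 12 are conservative. The lower bounds concern global quadratic majorants and do not apply to Newton's method. Algorithm 1 competes only with the Sylvester family, which by Theorem 8(iii) can itself be far from optimal. It would be useful to find a larger family that closes this gap while remaining cheap to certify and to invert.

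## Appendix A. Additional Proofs

### A.1 Proof of Theorem 8 (ii) and (iii)

Both examples use $\lambda=0$ and the following construction. Fix finitely many covariate vectors and a matrix $X^*$ whose fitted probabilities are rational. Repeat every covariate vector the same number of times, with label frequencies equal to its fitted probabilities. Then $\nabla f(X^*)=0$, so $X^*$ is the minimizer. The number of repetitions cancels from all condition numbers, and we omit it.

**Proof of (ii).** Let $\sigma\in\{\pm1\}^q$ have zero sum, and let $\theta\ge2$ be an integer. Use the five covariate vectors $(1,t,0)$ for $t\in\{\pm1,\pm2\}$, and $(0,0,1)$. Assumption 1 holds with $w=(1,0,1)$.

Let $p^\circ=\frac12e_1+\frac1{2q}1_q$. The three rows of $X^*$ are $0$, $\frac12(\log\theta)\sigma^\top$, and $(\Pi\log p^\circ)^\top$. At $(0,0,1)$, the fitted vector is $p^\circ$. At $(1,t,0)$, the group $\{j:\sigma_j=1\}$ has total probability $\pi_t=\theta^t/(1+\theta^t)$, and probabilities are uniform within each of the two groups.

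Let $\Pi_0=\sigma\sigma^\top/q$, and let $\Pi_\pm$ project onto the zero-sum vectors supported on each group. At $(1,t,0)$,

$$
C(p)=\frac{2\pi_t}q\Pi_++\frac{2(1-\pi_t)}q\Pi_-+\frac{4\pi_t(1-\pi_t)}q\Pi_0 .
$$

Consider $E=\alpha(\Pi_++\Pi_-)+\zeta\Pi_0$ with $\alpha\ge\zeta>0$. Both $M$ and $H_E$ split into four blocks: the first two rows of $V$ multiplied by $\Pi_0$, $\Pi_+$ or $\Pi_-$, and the third row. The first two features have Gram matrix $\operatorname{diag}(4,10)$. We bound the largest value of $H_E[V]/M[V]$ on each block.

- On the $\Pi_0$ block, it equals $\zeta c_\theta$, where $c_\theta$ does not depend on $E$. We have $4\pi_t(1-\pi_t)\le4/\theta$ for all four $t$, and $4\pi_t(1-\pi_t)\ge1/\theta$ for $t=\pm1$. Hence $q\theta/4\le c_\theta\le5q\theta$.
- On the $\Pi_+$ block, the samples $t=1,2$ have $\pi_t\ge\frac12$, and $\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)\succeq\frac1{40}\operatorname{diag}(4,10)$. The ratio is therefore at most $40q\alpha$. The $\Pi_-$ block is symmetric.
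- On the third row, $C(p^\circ)\succeq\Pi/(2q)$ by concavity of the variance in $p$. The ratio is at most $2q\alpha$.

For fixed $\alpha,\zeta$ and large $\theta$, it follows that $\kappa(H_E)=\zeta c_\theta$ and $\kappa_B=c_\theta/2$.

Since $R(E)\le2/\alpha+4/(q\zeta)$, the matrix $E$ is admissible when $\alpha\ge1$ and $1/\zeta=q(1-\frac1{2\alpha})$. Then

$$
\frac{\kappa_B}{\kappa(H_E)}=\frac q2\Big(1-\frac1{2\alpha}\Big),
$$

which tends to $q/2$ as $\alpha\to\infty$.

If $V$ has third row $(\Pi e_1)^\top$ and its other rows are zero, then $M[V]/H_B[V]=(q+1)/(2q)>1/2$. This proves the last claim of (ii).

For Corollary 13, take $\alpha=1$, $\zeta=2/q$ and $\theta=80q$. The block estimates give $\kappa(H_E)\le800q$ and $\kappa_B\ge10q^2$, and we have $D(E)=\log(q/4)$. ∎

**Proof of (iii).** Use as covariates the indicator vectors $1_{\mathcal S}$ of all nonempty sets $\mathcal S\subseteq\{1,\dots,q\}$. Then $A^\top A=2^{q-2}(I_q+1_q1_q^\top)$, and $w=1_q$ has $Aw>0$. Let $X^*=(\log\theta)\Pi$ for an integer $\theta\ge2$.

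As $\theta\to\infty$, the fitted vector at $1_{\mathcal S}$ tends to the uniform distribution on $\mathcal S$. Hence $M$ tends to a limit $M_\infty$. Its kernel consists of the $V\in\mathcal X$ for which $V^\top1_{\mathcal S}$ is constant on $\mathcal S$, for every $\mathcal S$.

For $V$ in this kernel, the set $\{j,l\}$ gives $V_{jj}+V_{lj}=V_{jl}+V_{ll}$. Adding a third class $h$ then gives $V_{hj}=V_{hl}$. Each row is thus constant off the diagonal and sums to zero, so $V=\operatorname{diag}(c)\Pi$ for some vector $c$. The equations for pairs force all entries of $c$ to agree. Conversely, $\Pi$ lies in the kernel, so the kernel is the line spanned by $V_\infty=\Pi/\|\Pi\|_F$.

Let $\mu_\theta$ be the least eigenvalue of $M$. Then $\mu_\theta\to0$, and the other eigenvalues stay bounded away from zero. We can choose corresponding unit eigenvectors $V_\theta\to V_\infty$. Moreover, $\sqrt{\mu_\theta}M^{-1/2}$ tends to the projector onto $V_\infty$. By Theorem 2,

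$$
\limsup_{\theta\to\infty}\mu_\theta\kappa_{\rm opt}\le\lim_{\theta\to\infty}\max_{\|W\|_F=1}\Omega\big(\sqrt{\mu_\theta}M^{-1/2}W\big)=\Omega(V_\infty)=\frac{2^q-2}{4(q-1)} .
$$

On the other hand, $V_\theta^\top A^\top AV_\theta\to\frac{2^{q-2}}{q-1}\Pi$. Every admissible $E$ has $\operatorname{tr}E\ge(q-1)/2$ by (6). Uniformly over admissible $E$, we therefore have

$$
\mu_\theta\kappa(H_E)\ge H_E[V_\theta]\ge(1-o(1))\frac{2^{q-2}}{q-1}\operatorname{tr}E\ge(1-o(1))2^{q-3}.
$$

It follows that

$$
\liminf_{\theta\to\infty}\frac{\kappa_{\rm Syl}}{\kappa_{\rm opt}}\ge\frac{q-1}2\cdot\frac{2^q}{2^q-2}>\frac{q-1}2 . \qquad ∎
$$

### A.2 Proof of Lemma 11

**Proof.** Unmarked norms and inner products in this proof are those induced by $H$. Write $g(Y)=H^{-1}\nabla f(Y)$. Convexity and (2) imply the standard inequality (Nesterov, 2018, Theorem 2.1.5)

$$
f(Y')\ge f(Y)+\langle g(Y),Y'-Y\rangle+\frac12\|g(Y')-g(Y)\|^2. \tag{15}
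$$

Let $g^k=g(Y^k)$, $F_0=f(X^0)$, and $F_{k+1}=f(Y^k)-\frac12\|g^k\|^2$. Substituting $Y^k=X^{k+1}+g^k$ into (15) gives

$$
F_{k+1}-F_i\le\langle g^k,X^{k+1}-X^i\rangle,\qquad0\le k<N,\quad1\le i\le N. \tag{16}
$$

Since $Y^0=X^0$, we also have $F_1-F_0=\langle g^0,X^1-X^0\rangle+\frac12\|g^0\|^2$.

Define

$$
u_k=N+1-k,\qquad Q_k=\frac{u_k(u_k+1)}4,\qquad W_k=\frac{X^k-X^N}{Q_k},\qquad B_k=W_{k+1}-W_k .
$$

Multiply the bound on $F_{k+1}-F_k$ by $1/Q_k$, and the bound on $F_{k+1}-F_N$ by $1/Q_{k+1}-1/Q_k>0$. Adding these and summing over $k$, we obtain

$$
-\frac{F_0-F_N}{Q_0}\le\frac{\|g^0\|^2}{2Q_0}+\sum_{k=0}^{N-1}\langle g^k,B_k\rangle. \tag{17}
$$

For $1\le k<N$, we have $\beta_k=(u_k-2)/(u_k+1)$. Set $c_k=\beta_kQ_{k-1}=(u_k^2-4)/4\ge0$. Since $(1+\beta_k)Q_k-\beta_kQ_{k-1}-Q_{k+1}=1$, the iteration (3) can be written as

$$
g^0=\frac{u_0}2W_1-Q_0B_0,\qquad g^k=W_k+c_kB_{k-1}-Q_{k+1}B_k\quad(1\le k<N).
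$$

For the terms with $k=0$, completing the square gives

$$
\frac{\|g^0\|^2}{2Q_0}+\langle g^0,B_0\rangle=\frac{u_0^2}{8Q_0}\|W_1\|^2-\frac{Q_0}2\|B_0\|^2\le\frac12\|W_1\|^2-\frac{c_1}2\|B_0\|^2 .
$$

For $k\ge1$, we use $2\langle W_k,B_k\rangle=\|W_{k+1}\|^2-\|W_k\|^2-\|B_k\|^2$ and $2\langle B_{k-1},B_k\rangle\le\|B_{k-1}\|^2+\|B_k\|^2$. This gives

$$
\langle g^k,B_k\rangle\le\frac{\|W_{k+1}\|^2-\|W_k\|^2}2+\frac{c_k}2\|B_{k-1}\|^2-\frac{u_{k+1}^2+7}8\|B_k\|^2 .
$$

The number $(u_{k+1}^2+7)/8$ exceeds $c_{k+1}/2$ for $k<N-1$, and it equals 1 for $k=N-1$. Since $W_N=0$, telescoping shows that the right side of (17) is at most $-\|B_{N-1}\|^2$.

We have $\beta_{N-1}=0$ and $Q_{N-1}=\frac32$, so $B_{N-1}=-\frac23g^{N-1}$. Therefore

$$
\|g^{N-1}\|^2\le\frac{9(F_0-F_N)}{(N+1)(N+2)} .
$$

By (2), $F_N\ge f(X^N)$. Finally, adding the two instances of (15) between $Y^{N-1}$ and $X^N$ gives $\|g(X^N)\|^2\le\langle g(X^N),g^{N-1}\rangle$. Hence $\|\nabla f(X^N)\|_{H^{-1}}=\|g(X^N)\|\le\|g^{N-1}\|$, which completes the proof. ∎

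## References

N. Anceschi, C. Castiglione, T. Rigon, G. Zanella, and D. Durante. Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309, 2024.

D. Böhning. Multinomial logistic regression algorithm. *Annals of the Institute of Statistical Mathematics*, 44:197–200, 1992.

D. Böhning and B. G. Lindsay. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40:641–663, 1988.

G. Bouchard. Efficient bounds for the softmax function and applications to approximate inference in hybrid models. *NIPS Workshop on Approximate Bayesian Inference in Continuous/Hybrid Systems*, 2007.

R. P. Browne and P. D. McNicholas. Multivariate sharp quadratic bounds via Σ-strong convexity and the Fenchel connection. *Electronic Journal of Statistics*, 9, 2015.

R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26, 1989.

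A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 6, 1996.

J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

J. de Leeuw and K. Lange. Sharp quadratic majorization in one dimension. *Computational Statistics & Data Analysis*, 53, 2009.

W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.

J. M. Hendrickx, A. Olshevsky, and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

Q. Heng and C. Wang. Inertial quadratic majorization minimization with application to kernel regularized learning. arXiv:2507.04247, 2025.

Q. Heng, H. Zhou, and K. Lange. Tactics for improving least squares estimation. arXiv:2501.02475, 2025.

T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10, 2000.

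T. Jebara and A. Choromanska. Majorization for CRFs and latent likelihoods. *NIPS*, 2012.

D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188, 2021.

J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. *NeurIPS*, 2023.

F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.

J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, second edition, 2018.

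J. Nutini, I. Laradji, and M. Schmidt. Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence. arXiv:1712.08859, 2017.

N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

T. Tran, T. Nguyen, M. A. Bashar, N. Ho, R. Nayak, and C. Drovandi. Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997, 2026.

M. Vojnovic, S.-Y. Yun, and K. Zhou. Convergence rates of gradient descent and MM algorithms for Bradley–Terry models. *AISTATS*, 2020.
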